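# Linear-Quadratic Stochastic Differential Games on Evolving Random Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the games on random directed networks of Feng, Fouque & Ichiba [9], the players do not observe the links, and the network averages out of the costs. We study the game in which they observe the present network but not its future. The players sit on $\mathbb Z^d$. The links have finite range and bounded weights, and are driven by i.i.d. variables that are resampled independently at a rate $\mu>0$. We construct the open-loop Nash equilibrium as an average over critical binary trees, and prove that its long-horizon limit homogenizes. This holds for every $d$ and every $\mu>0$, without ellipticity or symmetry of the weights. The rescaled states converge, in finite-dimensional distributions, to a fractional stochastic heat equation with effective coefficients. The variance of a player is bounded in time unless $d=1$ and an effective velocity vanishes, in which case it is asymptotic to a multiple of $\log t$. On the two-sided chain, the averaged game can predict the wrong one of these two behaviors.

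## 1 Introduction

A stochastic differential game on a network places a player at each vertex and lets her cost depend on the players to whom she is linked. The basic question is how the network shapes the Nash equilibrium.

Dense networks lead to mean field games, as in Carmona, Fouque & Sun [4] and Delarue [6]. In sparse networks the geometry survives. Lacker & Soret [11] solved a linear-quadratic game on transitive graphs. Neuman & Tuschmann [13] treated locally finite graphs under a contraction condition, and Cirant & Redaelli [5] estimated the influence of distant players. On the directed chain, Feng, Fouque & Ichiba [8] found a Gaussian equilibrium driven by a Markov chain with Catalan jump rates. Its variance is bounded in time, unlike that of the nearest-neighbor dynamics of Detering, Fouque & Ichiba [7]. In all these works the network is fixed during the game.

In [9], Feng, Fouque & Ichiba asked what becomes of the Catalan picture when the links are random. Their controls do not depend on the links, so the game reduces to one with deterministic weights. If Bernoulli links are instead observed and frozen, the picture collapses, since a player without links is a Brownian motion.

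We consider links that are observed and keep changing, however slowly. Each player must then forecast the network, the forecasts of the others, and so on. For networks on $\mathbb Z^d$ with finite range, bounded weights and independent resampling, we prove the following.

- The open-loop equilibrium exists on every horizon, is unique among uniformly square-integrable profiles, and has an explicit tree formula (Theorem 1).
- Its long-horizon limit has one of two scaling limits, according to whether an effective velocity $v$ vanishes. For $v\neq0$ the limit is the $1/2$-stable one associated with the Catalan chain. For $v=0$ it is of Cauchy type. The variance is unbounded exactly when $d=1$ and $v=0$ (Theorem 2).
- The chain equilibria of [9] are the limits as $\mu\to\infty$. At finite $\mu$, the velocity $v$ can be nonzero although the averaged velocity vanishes (Section 5).

The rate $\mu$ may be arbitrarily small, and the network may have only finite components at any given time. We know of no earlier homogenization theorem for Nash equilibria on an evolving sparse network. Al Taha, Rokade & Parise [1] consider time-varying links, but for gradient learning in a repeated static game.

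The tree formula is a noncommutative form of McKean's branching representation [12]. Along the time axis we use regeneration, as Bandyopadhyay & Zeitouni [2] and Peres, Stauffer & Steif [14] do for walks in dynamic environments. We also compare two walks in one environment, as in Bolthausen & Sznitman [3]. These tools are not enough, because a *single* jump of our chain is a walk around an entire tree of possible futures, with infinitely many steps on average. The main new step is to write that jump as an additive functional of a second critical Galton–Watson tree, in the sense of Janson [10], and to show that this functional does not degenerate.

Section 2 solves the game and states the main theorem. Section 3 studies the equilibrium Markov chain, and Section 4 derives the variance and the Gaussian limit. Section 5 returns to the three networks of [9], and Section 6 concludes. The technical proofs are in Appendix A.

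## 2 Evolving Random Network Game

### 2.1 Setup and Assumptions

Let $\mathcal E\subset\mathbb Z^d\setminus\{0\}$ be a finite set generating the group $\mathbb Z^d$, and let $\mathcal I$ be a finite set. The elements of $\mathbb Z^d\times\mathcal I$ are called *cells*, and $\mathbb Z^d$ acts on them by translation. Independently of the others, each cell carries a uniform value in $[0,1]$, which is resampled at rate $\mu\in(0,\infty)$. This defines a stationary reversible Markov process $\omega=(\omega_t)_{t\in\mathbb R}$.

For each $e\in\mathcal E$, fix a cell $\mathsf c_e$ and a Borel function $w_e:[0,1]\to[0,1]$ with positive integral. Player $x$ gives player $x+e$ the weight
$$w_t(x,e)=w_e\big(\omega_t(x+\mathsf c_e)\big).$$
Directed and undirected dynamical percolation, at any positive density, are examples.

The states follow $dX^x_t=\alpha^x_t\,dt+\sigma\,dW^x_t$, where $\sigma>0$ and $X_0$ is bounded and deterministic. The Brownian motions $W^x$ are independent of each other and of $\omega$. For constants $\epsilon>0$ and $c\ge0$, player $x$ minimizes
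$$\mathbb E\Big[\int_0^T\Big(\frac12(\alpha^x_t)^2+\frac\epsilon2\sum_{e}w_t(x,e)(X^{x+e}_t-X^x_t)^2\Big)dt+\frac c2\sum_e w_T(x,e)(X^{x+e}_T-X^x_T)^2\Big].$$
Controls are square-integrable and progressively measurable for the filtration $(\mathcal F_t)$ generated by $W$ **and** $\omega$. A profile is *admissible* if $\mathbb E[|\alpha^x_t|^2\mid\omega]$ is bounded by a constant, uniformly in $x$ and $t$.

A linear change of time replaces $(\epsilon,c,\mu,\sigma^2,T)$ by $(\epsilon/\lambda^2,c/\lambda,\mu/\lambda,\sigma^2/\lambda,\lambda T)$. We therefore lose nothing by assuming $|\mathcal E|\max(\epsilon,c)\le1/2$. Define $L_t=L(\omega_t)$ and $P$ by
$$(L_tf)(x)=\sum_e w_t(x,e)\big(f(x)-f(x+e)\big),\qquad P=I-\epsilon L.$$
Both $P$ and $I-cL$ are stochastic matrices. Matrix norms are operator norms on $\ell^\infty$. The positive constants $C,c_0$ may change from line to line and may depend on the model, including $\mu$.

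### 2.2 Open-Loop Nash Equilibrium

Let $\mathcal T$ be the following random plane tree. One edge leaves the root. Every edge has an independent exponential length of rate $2$. It ends in a leaf with probability $1/2$, and otherwise splits into a left and a right edge. This critical tree is finite and reaches height $\tau$ with probability $1/(1+\tau)$. The expected number of its leaves with height in $dh$ is $dh$.

Place a configuration $\omega_0$ at the root and run the network along the edges, independently on the two sides of each split. Cut the tree at height $\tau$. Attach to each leaf the matrix $P$, and to each cut branch the matrix $I-cL$, evaluated at the network found there. Let $J_\tau(\omega_0)$ be the expected product of these matrices, taken from left to right. It is a stochastic matrix.

**Theorem 1.** *For every $T$, the game has exactly one admissible open-loop Nash equilibrium. It is*
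$$\hat\alpha_t=-K_tX_t,\qquad K_t=I-J_{T-t}(\omega_t).$$

*Proof.* Conditioning on the first edge gives
$$J_\tau(\omega_0)=\mathbb E_{\omega_0}\Big[e^{-2\tau}(I-cL_\tau)+\int_0^\tau e^{-2s}\big(P+J_{\tau-s}^2\big)(\omega_s)\,ds\Big].\tag{1}$$
Hence $J_{T-t}(\omega_t)$ has drift $2J-P-J^2$, entry by entry. Writing $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$, we obtain the Riccati equation
$$K_t=\mathbb E_t\Big[cL_T+\int_t^T(\epsilon L_s-K_s^2)\,ds\Big].\tag{2}$$

Each cost is strictly convex in the player's own control. So an admissible profile is an equilibrium if and only if $\alpha=-Y$ almost everywhere, where
$$Y_t=\mathbb E_t\Big[cL_TX_T+\int_t^T\epsilon L_sX_s\,ds\Big].$$
Put $U=\alpha+KX$. Since $K$ is independent of $W$, (2) and integration by parts give $Y_t=K_tX_t+\mathbb E_t\int_t^TK_sU_s\,ds$. All sums converge in $L^1$, because $\|K_t\|\le2$. The equilibrium condition is thus
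$$U_t=-\mathbb E_t\int_t^TK_sU_s\,ds.\tag{3}$$

Let $\|\zeta\|_*=\sup_x\operatorname{ess\,sup}\mathbb E[|\zeta^x|\mid\omega]$. The operator $\mathbb E_t$ does not increase this norm. Indeed, for an $\mathcal F_t$-measurable variable, conditioning on $\omega$ is the same as conditioning on $\omega$ up to time $t$. Iterating (3) gives $\|U_t\|_*\le C(2T)^k/k!$ for all $k$, so (3) is equivalent to $U=0$.

Finally, given $\omega$, the equation $dX=-KX\,dt+\sigma\,dW$ is a linear equation with bounded coefficients in $\ell^\infty(\mathbb Z^d;L^2)$. It has a unique solution, and the resulting profile is admissible. ∎

### 2.3 Stationary Solution and Main Theorem

Let $J$ be the expected product over the uncut tree. Then $\|J_\tau-J\|\le2/(1+\tau)$, and
$$J(\omega_0)=\int_0^\infty e^{-2s}\,\mathbb E_{\omega_0}\big[(P+J^2)(\omega_s)\big]\,ds.\tag{4}$$
As in [8, 9], we let $T\to\infty$ and study the stationary dynamics
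$$dX_t=-K(\omega_t)X_t\,dt+\sigma\,dW_t,\qquad K=I-J.\tag{5}$$

**Remark 1.** For deterministic weights, $J=\sum_{k\ge1}C_{k-1}2^{1-2k}P^k=I-(\epsilon L)^{1/2}$, where the Catalan number $C_{k-1}$ counts the shapes with $k$ leaves. This is the Catalan generator of [8, 9]. For evolving weights the factors are dependent and do not commute.

**Theorem 2.** *Under the assumptions of Section 2.1, there are $v\in\mathbb R^d$ and $\gamma\in[1,\infty)$ and, if $v=0$, a vector $b$ and a positive definite matrix $\Sigma$, with the following properties. Set*
$$\begin{array}{lll}\ell=n^2,&\Psi(\theta)=\sqrt{-i\,v\cdot\theta},&\text{if }v\ne0,\\[2pt] \ell=n,&\Psi(\theta)=-i\,b\cdot\theta+\sqrt{\theta\cdot\Sigma\theta},&\text{if }v=0.\end{array}$$
*Let $Z$ be the Lévy process with $\mathbb Ee^{i\theta\cdot Z_t}=e^{-t\Psi(\theta)}$, and let $X$ solve (5).*

*(a) Let $X_0^x=nf(x/\ell)$, with $f$ bounded and uniformly continuous. For all $t\geq 0$ and $y\in\mathbb R^d$, as $n\to\infty$,*
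$$n^{-1}X_{nt}^{\lfloor\ell y\rfloor}\longrightarrow\mathbb Ef(y+Z_t)\quad\text{in }L^2.$$

*(b) Let $X_0=0$. For $g\in C_c(\mathbb R^d)$, put*
$$\mathcal X^n_t(g)=(n\ell^d)^{-1/2}\sum_xg(x/\ell)X^x_{nt},\qquad g_s(y)=\mathbb Eg(y-Z_s).$$
*The finite-dimensional distributions of $\mathcal X^n$ converge to those of the centered Gaussian field with*
$$\mathbb E\big[\mathcal X_t(g)\mathcal X_{t'}(g')\big]=\gamma\sigma^2\int_0^{t\wedge t'}\langle g_{t-s},g'_{t'-s}\rangle_{L^2}\,ds.$$

*(c) Let $X_0=0$. If $d\ge2$ or $v\ne0$, then $\operatorname{Var}(X^0_t)$ increases to a finite limit. If $d=1$ and $v=0$, then*
$$\operatorname{Var}(X_t^0)\sim\frac{\gamma\sigma^2}{2\pi\sqrt\Sigma}\,\log t,\qquad t\to\infty.$$

The variance is taken over both $W$ and $\omega$. The limit in (b) solves $d\mathcal X=\mathcal L\mathcal X\,dt+\sigma\sqrt\gamma\,d\mathcal W$ with space-time white noise, where
$$\mathcal L=-(-v\cdot\nabla)^{1/2}\qquad\text{or}\qquad\mathcal L=b\cdot\nabla-(-\nabla\cdot\Sigma\nabla)^{1/2}.$$

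The proof starts from the representation
$$X_t=\Phi(t,0)X_0+\sigma\int_0^t\Phi(t,s)\,dW_s,\tag{6}$$
where $\partial_t\Phi(t,s)=-K(\omega_t)\Phi(t,s)$ and $\Phi(s,s)=I$. Given $\omega$, let $M$ be the Markov chain that jumps at rate $1$, using the kernel $J(\omega_s)$ at time $s$. Write $\Phi_{a,s}$ for its transition matrix from time $a$ to time $s$. By reversibility of $\omega$, the family $\Phi(t-a,t-s)$, $a\le s$, has the same law as the family $\Phi_{a,s}$.

## 3 Discussion of the Equilibrium Markov Chain

### 3.1 Closed Subtrees

A jump with kernel $J(\omega_0)$ is made by a walker who goes through the leaves of $\mathcal T$ from left to right and takes one step at each. We simulate it while revealing as little of the network as possible.

Give each leaf $a$ four independent marks: a uniform direction $e_a\in\mathcal E$, two uniform variables $U_a,Y_a$ in $[0,1]$, and a *stick*. The stick starts at $a$, points toward the root, and has an exponential length of rate $\mu$. It may extend beyond the root.

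At leaf $a$, a walker at $x$ reads the value $y$ of the cell $x+\mathsf c_{e_a}$. She moves by $e_a$ if $U_a\le\epsilon|\mathcal E|w_{e_a}(y)$, and otherwise stays. To read the cell, she follows the stick until the first of three events:

1. she meets a point already explored for this cell, and takes its value;
2. the stick ends, and she takes $Y_a$;
3. she reaches the root, and takes the value of the cell in $\omega_0$.

The points she has traversed become explored for this cell, with the value found.

This simulation is exact. The resampling times of a cell form a Poisson process on $\mathcal T$, and its value at a leaf comes from the last resampling on the path from the root. On the unexplored part, that process remains Poisson given everything revealed.

Let $\mathcal T_u$ be the subtree formed by an edge $u$ and its descendants. It is *closed* if the sticks of all its leaves lie inside it, and *open* otherwise. It is *plain* if each stick lies inside the edge of its own leaf.

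No search leaves a closed subtree. No search enters it from outside either, since searches move toward the root. Its leaves are visited consecutively. Hence **the displacement across a closed subtree depends only on that subtree and its marks**. In particular, it depends neither on the starting point nor on $\omega_0$.

Let $\mathsf P$ be the law of the marked tree, and let $\mathsf P^*=\mathsf P(\,\cdot\mid\mathcal T\text{ closed})$. Let $\xi$ be the total displacement under $\mathsf P^*$. Remove from $\mathcal T$ its maximal proper closed subtrees and call the rest the *core*. Let $N$ be the number of removed subtrees, and $S$ the number of leaves of $\mathcal T$ in the core.

**Lemma 1.** *Under both $\mathsf P$ and $\mathsf P^*$, the variables $N$ and $S$ have all moments. Given the core, the removed subtrees are independent with law $\mathsf P^*$. The displacement is therefore*
$$\Gamma+\Delta,\qquad\Gamma=\xi_1+\dots+\xi_N,\qquad|\Delta|\le CS,\tag{7}$$
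*where the $\xi_j$ are independent copies of $\xi$ and $\Delta$ is the sum of the steps at the core leaves. Moreover, $\mathsf E^*N=1$ and $\kappa:=\frac12\mathsf E^*[N(N-1)]>0$.*

*Proof.* The moments are bounded in Appendix A.1.

A given finite shape is the core exactly when the subtrees in its vacant positions are closed and the subtrees at its own edges, other than the first edge, are open. Given the first condition, the second involves only the lengths and marks in the shape. The same is true of the event that $\mathcal T$ is closed. This proves the independence.

The closed subtrees of a closed tree thus form a Galton–Watson tree with offspring number $N$. It is finite, so $\mathsf E^*N\le1$. If $\mathsf E^*N<1$, a closed tree would have $\mathsf E^*S/(1-\mathsf E^*N)<\infty$ leaves on average. The expected number of leaves under $\mathsf P$ would then be finite too, which is false. Finally, $\mathsf P^*(N=0)>0$ gives $\kappa>0$. ∎

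The term $\Delta$ does depend on the $\xi_j$, since they determine whether two core leaves read the same cell.

### 3.2 Displacement across a Closed Tree

Put
$$\phi(\theta)=\mathsf E^*e^{i\theta\cdot\xi},\qquad\psi=1-\phi,\qquad\nu=\mathsf EN,\qquad v=\frac{\nu^2}{\kappa}\,\mathsf E^*\Delta.$$

**Proposition 1.** *As $\theta\to0$, we have $(\nu\psi(\theta))^2=-iv\cdot\theta+o(|\theta|)$. If $v=0$, there are a vector $b_0$ and a positive definite matrix $\Sigma$ such that*
$$\nu\psi(\theta)=-ib_0\cdot\theta+\sqrt{\theta\cdot\Sigma\theta}+o(|\theta|).$$

*Proof.* By Lemma 1, $\phi=\mathsf E^*e^{i\theta\cdot(\Gamma+\Delta)}$ and $\mathsf E^*e^{i\theta\cdot\Gamma}=\mathsf E^*\phi^N=\phi+\kappa\psi^2+O(|\psi|^3)$. Subtracting gives
$$\kappa\psi^2+O(|\psi|^3)=\mathsf E^*\big[e^{i\theta\cdot\Gamma}(1-e^{i\theta\cdot\Delta})\big].\tag{8}$$
The right side is $-i\theta\cdot\mathsf E^*\Delta+o(|\theta|)$, which proves the first claim.

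Now let $v=0$. The right side of (8) becomes
$$-i\,\mathsf E^*\big[\theta\cdot\Delta\,(e^{i\theta\cdot\Gamma}-1)\big]+\tfrac12\mathsf E^*(\theta\cdot\Delta)^2+o(|\theta|^2).\tag{9}$$

*Step 1: a rough tail bound.* Since $\mathsf E^*|e^{i\theta\cdot\xi}-1|\le(2|\psi|)^{1/2}$, (8) and (9) give $|\psi|^2\le C|\theta||\psi|^{1/2}+C|\theta|^2$. Hence $|\psi|\le C|\theta|^{2/3}$. The truncation inequality for characteristic functions yields $\mathsf P^*(|\xi|>r)\le Cr^{-2/3}$. Therefore, with $\xi'$ an independent copy of $\xi$,
$$\mathsf E^*|e^{i\theta\cdot\xi}-1|\le C|\theta|^{2/3},\qquad\mathbb E\min(|\xi|,|\xi'|)<\infty.\tag{10}$$

*Step 2: separating one subtree.* For numbers $z_j$ of modulus one,
$$\Big|\prod_jz_j-1-\sum_j(z_j-1)\Big|\le\sum_{j<k}|z_j-1||z_k-1|.$$
By (10), we may replace $e^{i\theta\cdot\Gamma}-1$ in (9) by $\sum_j(e^{i\theta\cdot\xi_j}-1)$, with an error $O(|\theta|^{7/3})$.

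Let $\Delta^j$ be the sum of the core steps when the exploration record is erased as the walker crosses the $j$-th removed subtree. It does not depend on $\xi_j$. We have $\Delta=\Delta^j$ unless, in the erased run, one core leaf before that subtree and one after it read the same cell. Each pair of leaves does so for at most one value of $\xi_j$. Thus
$$\Delta=\Delta^j\quad\text{unless }\xi_j\in\mathcal Z_j.\tag{11}$$
Here $\mathcal Z_j$ does not depend on $\xi_j$, has at most $S^2$ points, and lies in the ball of radius $CS+\sum_{k\ne j}|\xi_k|$.

If $\xi_j\in\mathcal Z_j$, then $|\xi_j|\le CS+\sum_{k\ne j}\min(|\xi_j|,|\xi_k|)$. So (10) gives $\mathsf E^*\sum_j|\Delta-\Delta^j||\xi_j|<\infty$. With $a=\mathsf E^*\sum_j\Delta^j$, dominated convergence yields
$$\mathsf E^*\sum_j\theta\cdot\Delta\,(e^{i\theta\cdot\xi_j}-1)=-(a\cdot\theta)\psi+i\,\mathsf E^*\sum_j\big(\theta\cdot(\Delta-\Delta^j)\big)(\theta\cdot\xi_j)+o(|\theta|^2).$$

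*Step 3: the quadratic equation.* We have shown that
$$\kappa\psi^2(1+o(1))=i(a\cdot\theta)\psi+\mathcal Q(\theta)+o(|\theta|^2)$$
for a real quadratic form $\mathcal Q$. Hence $\psi=O(|\theta|)$ and, for another real quadratic form $\mathcal Q_1$,
$$\Big(\psi-\frac{i\,a\cdot\theta}{2\kappa}\Big)^2=\mathcal Q_1(\theta)+o(|\theta|^2).$$
In Appendix A.3 we deduce from $\psi=O(|\theta|)$ that
$$\operatorname{Re}\psi(\theta)\ge c_0|\theta|\quad\text{near }0.\tag{12}$$
The expression in parentheses thus has real part at least $c_0|\theta|$, and its square is real up to $o(|\theta|^2)$. Its imaginary part is therefore $o(|\theta|)$, and $\mathcal Q_1$ is positive definite. Taking square roots finishes the proof. ∎

### 3.3 Regeneration and Proof of Theorem 2(a)

We simulate $M$, or two conditionally independent copies $M,M'$, by giving each jump an independent marked tree. A closed tree reads no cell of $\omega$, and an open tree reads at most $S$ cells.

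To average over $\omega$, give each open tree $S$ spare uniform values and $S$ exponential *timers* of rate $\mu$, all started at the time of the jump. When a cell that is not currently *known* is read, it receives the next spare value of that tree and its next timer. The timer represents the time until the next resampling, and the cell is known until the timer expires. This simulation is also exact.

A *block* begins with no timer running. It ends at the first time, at or after its first jump, at which all timers have expired, whether used or not. No cell is known at that time, and the data of successive blocks are i.i.d. With positive probability a block consists of one closed tree. We call such a block *simple*.

The *size* $H$ of a block is its duration plus the sum of $1+N+S$ over its trees. We also need a *delayed block*. Suppose that $M$ runs from time $0$ and $M'$ is started at time $s$. The delayed block lasts from $s$ until no timer is running, and we add to its size the number of timers running at $s$.

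**Lemma 2.** *The size of a block has all moments. So does the size of a delayed block, uniformly in $s$.*

*Proof.* See Appendix A.1. ∎

*Proof of Theorem 2(a).* By (7), $M_t-M_0=\Gamma_t+\Delta_t$, where the two terms sum the two parts of the jumps. The process $\Gamma_t$ is compound Poisson and **independent of $\omega$**. Its exponent is $1-\mathsf E\phi^N=\nu\psi+O(|\psi|^2)$. By translation invariance, the increments of $\Delta_t$ over blocks are i.i.d. So Lemma 2 gives $\Delta_t/t\to b_1$ almost surely, for a constant $b_1$.

If $v=0$, put $b=b_0+b_1$. In both cases, Proposition 1 and $\operatorname{Re}\psi\ge0$ show that $(\Gamma_{nt}+ntb_1)/\ell$ converges in law to $Z_t$. This variable is independent of $\omega$. Its difference from $(M_{nt}-M_0)/\ell$ tends to zero in probability. For $M_0=\lfloor\ell y\rfloor$, it follows that
$$\mathbb E[f(M_{nt}/\ell)\mid\omega]\to\mathbb Ef(y+Z_t)\quad\text{in }L^2.$$
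The stochastic integral in (6) has variance at most $\sigma^2nt$, and vanishes after division by $n$. ∎

## 4 Asymptotic Variance and Gaussian Limit

### 4.1 Collisions of Two Chains

Let
$$p_s(z)=\mathbb P(M_s=M'_s\mid M_0-M_0'=z),\qquad\Lambda_{s,r}(y)=\sum_x\Phi_{s-r,s}(x,y).$$
Translation invariance gives $\mathbb E\Lambda_{s,r}(y)=1$ and
$$\gamma_r:=\sum_zp_r(z)=\mathbb E\Lambda_{s,r}(y)^2\ge1.$$

We will use the following counting bound. Fix all the data of the simulation, and let $S_s$ be the total number of core leaves up to time $s$. The $\Gamma$-parts of the jumps do not depend on the starting points, and the $\Delta$-parts add up to at most $CS_s$. Hence
$$\#\{z:\ M_s=M_s'\text{ when }M_0-M_0'=z\}\le C(1+S_s)^d.\tag{13}$$
The same count for one chain, with $\omega$ fixed, bounds $\Lambda_{s,r}$ by a deterministic constant for $r$ in any bounded interval.

**Proposition 2.** *There is $\gamma\in[1,\infty)$ such that, for all $t>0$ and all bounded continuous $F$,*
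$$\frac1n\int_0^{nt}\sum_zF(z/\ell)p_s(z)\,ds\longrightarrow\gamma\int_0^t\mathbb EF(Z_s-Z_s')\,ds,\tag{14}$$
*where $Z'$ is an independent copy of $Z$. If $d\ge2$ or $v\ne0$, then $\sup_z\int_0^\infty p_s(z)\,ds<\infty$. If $d=1$ and $v=0$, then*
$$\sup_z\int_0^tp_s(z)\,ds=O(\log t),\qquad\int_0^tp_s(0)\,ds\sim\frac{\gamma\log t}{2\pi\sqrt\Sigma}.$$

*Proof.* See Appendix A.4. ∎

By (6), $\operatorname{Var}(X_t^0)=\sigma^2\int_0^tp_s(0)\,ds$ when $X_0=0$. This proves Theorem 2(c). Taking $F=1$ in (14) also gives
$$\frac1R\int_0^R\gamma_r\,dr\longrightarrow\gamma,\qquad R\to\infty.\tag{15}$$

### 4.2 Proof of Theorem 2(b)

Given $\omega$, the field $\mathcal X^n$ is centered Gaussian. It is enough to show that its conditional covariances converge in probability. Set
$$h_s(y)=\sum_xg(x/\ell)\Phi_{0,s}(x,y),\qquad\bar h_s(y)=g_{s/n}(y/\ell),$$
$$\langle f,f'\rangle_n=\frac1{n\ell^d}\int_0^{nt}\sum_yf_s(y)f_s'(y)\,ds,\qquad V=\int_0^t\|g_s\|_{L^2}^2\,ds.$$
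The function $g_s(y)$ is bounded and uniformly continuous in $(s,y)$. Also, $\ell^{-d}\sum_{|y|>A\ell}|g_s(y/\ell)|\le C\,\mathbb P(|Z_s|>A-C)$. These facts justify the Riemann sums below.

We show that $h$ is close to the smooth profile $\bar h$ times a local factor:
$$\lim_{R\to\infty}\limsup_{n\to\infty}\frac1R\int_0^R\mathbb E\|h-\bar h\Lambda_{\cdot,r}\|_n^2\,dr=0.\tag{16}$$

*The two squares.* By (14) with $F(z)=\int g(x+z)g(x)\,dx$, we have $\mathbb E\|h\|_n^2\to\gamma V$. Also $\mathbb E\|\bar h\Lambda_{\cdot,r}\|_n^2\to\gamma_rV$. By (15), the average of the latter over $r\le R$ tends to $\gamma V$.

*The cross term.* We have
$$\mathbb E\langle h,\bar h\Lambda_{\cdot,r}\rangle_n=\frac1{n\ell^d}\sum_xg(x/\ell)\int_0^{nt}\mathbb E_x\big[\bar h_s(M_s)\Lambda_{s,r}(M_s)\big]\,ds.$$
For $r\le R$, the factor $\Lambda$ is bounded and the increments $M_s-M_{s-r}$ are uniformly tight. Up to an error that vanishes as $n\to\infty$, we may therefore replace the integrand by $\mathbb E_x[\bar h_s(M_s)\Lambda_{s+r,r}(M_{s+r})]$.

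Let $\mathcal H_s$ be the record of the simulation of $M$ up to time $s$, including its timers. We claim that
$$\frac1R\int_0^R\mathbb E\big[\Lambda_{s+r,r}(M_{s+r})\mid\mathcal H_s\big]\,dr\longrightarrow\gamma\quad\text{in }L^1,\text{ uniformly in }s.\tag{17}$$
The conditional expectation is the sum over $z$ of the probability of a collision at time $s+r$ with a second chain started from $M_s-z$ at time $s$. Let the delayed block have duration $\tau$ and size $H$, and let $D^z$ be the difference of the chains at its end.

Run this block with a separate record of known cells for each chain. The increments then do not depend on $z$. This run agrees with the true one unless the two records involve a common cell, which happens for at most $H^2$ values of $z$. So $z\mapsto D^z$ is a translation outside a set of at most $H^2$ points.

Using (13) for $r\le\tau$ and regeneration for $r>\tau$, the integral in (17) is the conditional expectation of
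$$\int_0^{(R-\tau)^+}\gamma_r\,dr+O\Big(H^2\sup_z\int_0^Rp_r(z)\,dr\Big)+O\big((1+H)^{d+1}\big).$$
Now (17) follows from (15), Proposition 2 and Lemma 2.

By the convergence of $M$ in Section 3.3, the averaged cross term therefore tends, as $n\to\infty$ and then $R\to\infty$, to
$$\gamma\int_0^t\!\int g(x)\,\mathbb Eg_s(x+Z_s)\,dx\,ds=\gamma V.$$
This proves (16).

*Conclusion.* In the original direction of time, the local factor at time $s$ is $\sum_x\Phi(s+r,s)(x,y)$, which depends on neither $t$ nor $g$. By (16) and the Cauchy–Schwarz inequality, the conditional covariance of $\mathcal X^n_t(g)$ and $\mathcal X^n_{t'}(g')$ is approximated in $L^1$ by the average over $r\le R$ of
$$\frac{\sigma^2}{n\ell^d}\int_0^{n(t\wedge t')}\sum_y\big(g_{t-s/n}\,g'_{t'-s/n}\big)(y/\ell)\Big(\sum_x\Phi(s+r,s)(x,y)\Big)^2ds.$$
The squared factor is bounded and has mean $\gamma_r$. As a field in $y$ it is stationary and ergodic, being a translation-covariant function of i.i.d. cell histories, and its law does not depend on $s$. By the mean ergodic theorem, the last display converges in $L^1$ to
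$$\gamma_r\sigma^2\int_0^{t\wedge t'}\langle g_{t-s},g'_{t'-s}\rangle_{L^2}\,ds.$$
Letting $R\to\infty$ and using (15) completes the proof. ∎

## 5 Special Cases

### 5.1 Evolving Directed Chain Game

Let $d=1$ and $\mathcal E=\{1\}$. Assume that the weight $w^x=w(x,1)$ takes finitely many values. On functions of one weight $w$, let $\Pi$ denote expectation and put $A=\mu(\Pi-I)$.

**Proposition 3.** *Let $\varphi\ge0$ and $\zeta$ be the functions of $w$ that solve*
$$\varphi^2=\epsilon w+A\varphi,\qquad(\varphi-A)\zeta=1.$$
*Then $v=1/\mathbb E\zeta^2$, so the variance is bounded for every $\mu>0$. Moreover $v\le\epsilon\mathbb Ew$, with equality only for deterministic weights.*

*Proof.* The entry $K(x,y)$ depends only on $w^x,\dots,w^y$. By (4), $K^2=\epsilon L+\mathcal AK$, where $\mathcal A$ is the generator of $\omega$. So $\varphi(w^0)=K(0,0)$ solves the first equation. The operator $\mathbf H=\varphi-A$ is positive definite, and $\mathbf H^21=\epsilon w$. Two nonnegative solutions satisfy $(\varphi_1+\varphi_2-A)(\varphi_1-\varphi_2)=0$, so they coincide.

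Define
$$(\mathbf K_\theta f)(w^0)=\sum_{j\ge0}e^{ij\theta}\,\mathbb E\big[K(0,j)f(w^j)\mid w^0\big].$$
The entries $K(0,l)$ and $K(l,j)$ share only the weight $w^l$, so this transform takes $K^2$ to $\mathbf K_\theta^2$. It takes the off-diagonal part of $\mathcal AK$ to $A(\mathbf K_\theta-\varphi)+(\mathbf K_\theta-\varphi)A$, because the interior weights average out. The Riccati equation becomes
$$(\mathbf K_\theta-A)^2=\mathbf H^2-e^{i\theta}\epsilon w\,\Pi.$$

At $\theta=0$, the kernel of the right side is spanned by $1$, and $\mathbf H^{-2}1$ is a left null vector. Their inner product is $\mathbb E\zeta^2>0$, so the eigenvalue $0$ is simple. For small $\theta$ it moves to $-i\theta/\mathbb E\zeta^2+O(\theta^2)$, with eigenvector $1+O(\theta)$. This is also an eigenvector of $\mathbf K_\theta-A$, which commutes with its square. Hence
$$\langle1,\mathbf K_\theta1\rangle^2=-i\theta/\mathbb E\zeta^2+o(|\theta|).$$
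By (7), $\langle1,\mathbf K_\theta1\rangle=\nu\psi+O(|\theta|)$, and Proposition 1 identifies $v$.

Finally, $1=(\mathbb E\varphi\zeta)^2\le\mathbb E\varphi^2\,\mathbb E\zeta^2=\epsilon\mathbb Ew/v$. Equality makes $\varphi$ proportional to $\zeta$, and then $\epsilon w=\mathbf H\varphi$ is constant. ∎

### 5.2 Evolving Two-sided Directed Chain Game

As in [9], let $w(x,1)$ equal $p$ with probability $p_1$, and let $w(x,-1)$ equal $1-p$ with probability $q_1$. Otherwise they vanish. We assume $0<p<1$ and $p_1,q_1>0$, and each link has its own cell.

As $\mu\to\infty$, the tree is plain with probability tending to one. The steps in a plain tree are i.i.d. with the averaged law. By Remark 1, $K$ therefore converges uniformly to $(\epsilon\mathbb EL)^{1/2}$, the stationary solution of [9]. The same argument applies to the one-sided chain.

**Proposition 4.** *As $\mu\to\infty$,*
$$v=\epsilon\big(pp_1-(1-p)q_1\big)-\frac{\epsilon^2}{\mu^2}\Big(p^2p_1(1-p_1)-(1-p)^2q_1(1-q_1)\Big)+o(\mu^{-2}).$$

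*Proof.* A tilde denotes centering with respect to $\omega_0$. Let $\delta(x)$ be the mean of $\Delta$ for a jump from $x$, given $\omega_0$. By (7), that jump has characteristic function $j(\theta)+i\theta\tilde\delta(x)+o(|\theta|)$, uniformly in $x$ and $\omega_0$. Here $j$ is the averaged characteristic function, and $1-j=\nu\psi+O(|\theta|)$.

Averaging (4) gives $2\mathbb EJ=\mathbb EP+\mathbb EJ^2$. Taking Fourier transforms and using Proposition 1, we find
$$v=\mathbb Eu(0)+\mathbb E\big[(\tilde J\tilde\delta)(0)\big],\qquad u(x)=\epsilon\big(w(x,1)-w(x,-1)\big).$$

Only open trees contribute to $\tilde J$ and $\tilde\delta$. An open tree with one leaf has probability $1/(2+\mu)$. The expected number of sticks that pass the root is $1/\mu$, so the other open trees have total probability $O(\mu^{-2})$. The core shrinks when the sticks are shortened, so the moments of $S$ are bounded for $\mu\ge1$. Hölder's inequality now gives
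$$\tilde J=\tilde P/\mu+o(1/\mu),\qquad\tilde\delta=\tilde u/\mu+o(1/\mu).$$
Different rows of $P$ are independent. The correction is therefore $\mu^{-2}\operatorname{Cov}(P(0,0),u(0))+o(\mu^{-2})$, which is the stated expression. ∎

**Remark 2.** Suppose $pp_1=(1-p)q_1$. The averaged network is then symmetric, and its equilibrium variance grows like $\log t$. But Proposition 4 gives
$$v=-\epsilon^2pp_1(2p-1)\mu^{-2}+o(\mu^{-2}).$$
If $p\ne1/2$, the variance is thus *bounded* for every sufficiently large finite $\mu$. If $p=1/2$ and $p_1=q_1$, reflection symmetry forces $v=b=0$, and the variance is logarithmic for every $\mu>0$.

### 5.3 Evolving Directed Tree Game

Consider the tree of [9], in which every vertex has the same number of children, at least two. Each link is present with a fixed positive probability. We resample the links of each vertex together, at rate $\mu>0$. A player gives equal weights, of total one, to the children to whom she is linked. Our cost differs from that of [9] by a term that does not involve her own state, so the equilibrium conditions are the same.

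**Proposition 5.** *Theorem 1 holds on this tree, and the solution of (5) with $X_0=0$ has bounded variance.*

*Proof.* The proof of Theorem 1 and the construction of the blocks do not use the lattice. Two chains never meet again once neither is at or above the other in the tree. From any pair of positions, two simple blocks lead to this situation with probability bounded below. By Wald's identity, the expected collision time is finite. ∎

## 6 Conclusion

We solved the linear-quadratic game on an observed, independently resampled directed network and identified the scaling limit of its stationary dynamics. The two types of behavior seen on deterministic lattices persist at every positive rate of resampling. They are governed by effective coefficients, which can differ from the averaged ones. We have not treated closed-loop equilibria on networks with cycles or convergence in path space, and we have no closed formulas for $\gamma$, $b$ and $\Sigma$.

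## A Appendix

### A.1 Moment Bounds in Lemmas 1 and 2

Let $O'_k\ge0$ be i.i.d. with $\mathbb Ee^{\mu O'_k/2}<\infty$, let $\tau_k$ be i.i.d. exponential, and let $O_0\ge0$, all independent. Put $O_k=\max(O_{k-1},O'_k)-\tau_k$. We claim that
$$\mathbb P(O_1>0,\dots,O_k>0)\le Ce^{-c_0k}\,\mathbb Ee^{\mu O_0/2}.\tag{18}$$

Given $O_0=o$, we have $\mathbb Ee^{\mu O_1/2}\le\lambda(e^{\mu o/2}+C)$ with $\lambda<1$. For $o$ above some level $o_*$, this is at most $\lambda'e^{\mu o/2}$ with $\lambda'<1$. For $o\le o_*$, the probability of $O_1\le0$ is bounded below. So for a large constant $a$, the function $V(o)=a+e^{\mu o/2}$ satisfies
$$\mathbb E[V(O_1);O_1>0]\le\frac{a+\lambda'}{a+1}\,V(o),\qquad o\ge0.$$
Iterating proves (18).

*Cores.* Define the overhang of $\mathcal T_u$ as the maximum, over its leaves, of the length of the stick minus the distance to the base of $u$. The overhang of $\mathcal T$ exceeds $r\ge0$ with probability at most $\int_0^\infty e^{-\mu(r+h)}dh$.

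There are $2^k$ possible edges in generation $k$, each present with probability $2^{-k}$. Condition on the presence of one of them and follow its ancestors toward the root. As long as their overhangs are positive, they obey the recursion above, with $O'$ the positive part of the overhang of the sibling. By (18), the core reaches generation $k$ with probability at most $Ce^{-c_0k}$.

The size of generation $k$ of $\mathcal T$ has moments that grow polynomially in $k$. The inequalities of Cauchy–Schwarz and Minkowski give all moments of the size of the core under $\mathsf P$, and hence under $\mathsf P^*$.

*Blocks.* Let $O'_k$ be the longest timer of the $k$-th tree, and let $\tau_k$ be the time until the next tree. Then $\mathbb P(O_k'>r)\le e^{-\mu r}\mathsf ES$. By (18), the number of trees in a block has an exponential tail. The same two inequalities give all moments of $H$.

For a delayed block, the number of timers running at time $s$ is a compound Poisson variable whose $j$-th cumulant is at most $\mathsf ES^j/\mu$. The longest remaining time $O_0$ satisfies $\mathbb P(O_0>r)\le e^{-\mu r}\mathsf ES/\mu$. So (18) applies uniformly in $s$. ∎

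### A.2 Local Perturbations of a Random Walk

Let $\bar Q$ be the kernel of an irreducible random walk on $\mathbb Z^d$ with step $\eta$. A Markov kernel $Q$ is a *local perturbation* of $\bar Q$ if there are variables $Y^z$ with law $Q(z,\cdot)$, coupled with $\eta$, such that
$$\sum_z\mathbb E|Y^z-z-\eta|<\infty.$$
Let $\nabla$ be the discrete gradient and $B=Q-\bar Q$. Summing gradients along lattice paths gives
$$Bf(z)=\sum_y\beta(z,y)\cdot\nabla f(y),\qquad\sum_{z,y}|\beta(z,y)|<\infty.\tag{19}$$
For $0<\rho<1$, put $G_\rho=\sum_k\rho^kQ^k$, and define $\bar G_\rho$ in the same way. Then
$$G_\rho=\bar G_\rho+\rho\bar G_\rho BG_\rho=\bar G_\rho+\rho G_\rho B\bar G_\rho.\tag{20}$$

For any Markov kernel, $g=G_\rho(\cdot,y)$ is maximal at $y$, and $g(y)\le k+Q^kg(y)$. Therefore
$$0\le G_\rho(y,y)-G_\rho(x,y)\le k/Q^k(y,x).\tag{21}$$

**Lemma 3.** *The gradients $\nabla\bar G_\rho(\cdot,y)$ are bounded uniformly in $\rho$ and $y$. There are $r_0$ and $C$ such that, for all $\rho$ and all bounded $f$,*
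$$\|\nabla G_\rho f-\nabla\bar G_\rho f\|_\infty\le\tfrac12\|\nabla\bar G_\rho f\|_\infty+C\max_{|y|\le r_0}|\nabla G_\rho f(y)|.$$

*Proof.* The strong Markov property gives $\bar G_\rho(x',y)\ge\bar G_\rho(x',x)\bar G_\rho(x,y)/\bar G_\rho(x,x)$. Since $\bar G_\rho(x,y)\le\bar G_\rho(x,x)$,
$$\bar G_\rho(x,y)-\bar G_\rho(x',y)\le\bar G_\rho(x,x)-\bar G_\rho(x',x).$$
For neighboring $x,x'$, this is bounded by (21) and irreducibility.

Let $\delta$ be the left side of the claimed inequality. By (19) and (20), $\delta\le C\sum_{z,y}|\beta(z,y)||\nabla G_\rho f(y)|$. For large $r_0$, the terms with $|y|>r_0$ contribute at most $\frac13(\delta+\|\nabla\bar G_\rho f\|_\infty)$. Rearranging gives the claim. ∎

### A.3 Proof of the Lower Bound (12)

We assume $v=0$ and $\psi=O(|\theta|)$. We must exclude that the terms $\Delta$ cancel the randomness of the steps.

*Step 1: irreducibility.* We have $0=\mathsf E^*\Delta=\sum_ea_ee$, where $a_e>0$ is the expected number of core steps equal to $e$. The vectors $e$ are integral, so there is such a relation with positive integer coefficients. Hence $\mathcal E$ generates $\mathbb Z^d$ as a semigroup.

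*Step 2: the chain along an ancestral line.* Define
$$Qf(z)=\mathsf E^*\sum_{j=1}^Nf\Big(z+\sum_{k\ne j}\xi_k+\Delta\big|_{\xi_j=z}\Big),$$
and define $\bar Q$ by the same formula with $\Delta^j$. Both are Markov kernels, since $\mathsf E^*N=1$, and $\bar Q$ is a random walk. With positive probability the core is a single edge that carries two closed subtrees, and then the step is $\xi$. By Step 1, $\bar Q$ is irreducible.

By (11) and $\mathsf E^*[NS^3]<\infty$, $Q$ is a local perturbation of $\bar Q$. The step $\eta$ of $\bar Q$ satisfies $|1-\mathbb Ee^{i\theta\cdot\eta}|\le C(|\psi|+|\theta|)\le C|\theta|$.

Take $f(x)=e^{i\theta\cdot x}$ and $\rho=1-|\theta|$, with $\theta$ small and nonzero. Then $\bar G_\rho f=f/(1-\rho\mathbb Ee^{i\theta\cdot\eta})$. So $|\nabla\bar G_\rho f|$ is constant in space and at least $c_0$. Lemma 3 forces $\max_{|y|\le r_0}|\nabla G_\rho f(y)|\ge c_0$. By the Cauchy–Schwarz inequality,
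$$\sum_{k\ge0}\sum_{|y|\le r_0}|\nabla Q^kf(y)|^2\ge c_0|\theta|.\tag{22}$$

*Step 3: a lower bound on the variance of $f(\xi)$.* The displacement across a plain tree with $m$ leaves is a sum of $m$ i.i.d. steps, each with support $\mathcal E\cup\{0\}$. Fix $m$ so large that its law $\lambda$ charges every point of norm at most $r_0+1$. Let $a>0$ be the $\mathsf P^*$-probability that the tree is plain with $m$ leaves.

Let $\mathcal G$ be generated by the shape, the edge lengths and the sticks. The plain subtrees $\mathcal T_u$ with $m$ leaves are disjoint and determined by $\mathcal G$. Given $\mathcal G$, their displacements are independent with law $\lambda$.

Let $F_u(z)$ be the conditional expectation of $f(\xi)$ given $\mathcal G$, when the displacement across $\mathcal T_u$ is set equal to $z$. Centered functions of independent variables are orthogonal, so Bessel's inequality gives
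$$1-|\phi(\theta)|^2\ge\frac12\sum_{z,z'}\lambda(z)\lambda(z')\,\mathsf E^*\sum_u|F_u(z)-F_u(z')|^2.$$

Sort the subtrees $\mathcal T_u$ by their generation $k$ in the critical Galton–Watson tree of closed subtrees. Their expected number in each generation is $a$. Moreover,
$$\mathsf E^*\sum_{u\text{ in generation }k}F_u(z)=a\,Q^kf(z).$$
This is clear for $k=0$. For the induction step, fix the child of the root that contains $u$ and average over the core and the other children. This replaces $f$ by $Qf$.

By Jensen's inequality,
$$\mathsf E^*\sum_u|F_u(z)-F_u(z')|^2\ge a\sum_k|Q^kf(z)-Q^kf(z')|^2.$$
With (22), we conclude that $2\operatorname{Re}\psi\ge1-|\phi|^2\ge c_0|\theta|$. ∎

### A.4 Proof of Proposition 2

*Step 1: the difference chain.* The values of $M-M'$ at the ends of blocks form a Markov chain. In this proof, $Q$ denotes its kernel.

If each chain keeps its own record of known cells, the increment $\eta$ over a block does not depend on the starting points. This defines a symmetric random walk $\bar Q$. The two runs agree unless both chains read some common cell in the separate run. That happens for a set $\mathcal Z$ of at most $H^2$ initial differences, and the outcomes then differ by at most $CH$. Simple blocks make both kernels irreducible. By Lemma 2, $Q$ is a local perturbation of $\bar Q$.

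Let $\bar\tau$ be the mean duration of a block, and put $\hat\eta(\theta)=\mathbb Ee^{i\theta\cdot\eta}$. Then
$$1-\hat\eta\ge c_0\operatorname{Re}\psi,\qquad1-\hat\eta=2\bar\tau\nu\operatorname{Re}\psi+O(|\psi|^2)+o(|\theta|).\tag{23}$$
The inequality comes from the simple blocks. For the expansion, the law of large numbers shows that each chain uses on average $\bar\tau\nu$ removed subtrees per block. Their displacements are i.i.d. given the cores and timers. The $\Delta$-part of $\eta$ is integrable, and centered by symmetry.

Let $\chi(z)$ be the expected collision time in a block with initial difference $z$. By (13), $\chi$ is summable. Put $u_\rho=G_\rho\chi$ and $\chi_\rho=\chi+\rho Bu_\rho$, so that $u_\rho=\bar G_\rho\chi_\rho$ by (20). In Steps 2 and 3 we prove that, as $\rho\uparrow1$,
$$\|\nabla u_\rho\|_\infty\text{ stays bounded, and }\sum_z\chi_\rho(z)\text{ converges.}\tag{24}$$
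We call the limit $\gamma\bar\tau$. By (19), the functions $|\chi_\rho|$ then have a common summable bound.

*Step 2: the case $d\ge2$ or $v\ne0$.* The walk $\bar Q$ is transient by the Chung–Fuchs criterion. If $v=0$, this follows from (12) and (23). If $v\ne0$, apply the criterion to the projection on $v$, using $\operatorname{Re}\psi(tv)\ge c_0|t|^{1/2}$ for small $t$. Since the walk is symmetric, $1/(1-\hat\eta)$ is integrable. Hence $\bar G_1(z,0)$ is bounded and tends to $0$ as $|z|\to\infty$.

Call a block *interacting* if its initial difference lies in $\mathcal Z$. Until the first such block, the chain follows the random walk. Starting from $z$, the probability that an interacting block ever occurs is at most
$$\sum_y\bar G_1(z,y)\,\mathbb P(y\in\mathcal Z),$$
which is below $1/2$ outside some finite set. From within that set, a bounded number of simple blocks leads outside with probability bounded below. So the number of interacting blocks has a geometric tail, uniformly in $z$.

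The expected collision time up to and including the next interacting block is at most $\bar G_1(0,0)\sum_z\chi(z)$. Thus $u_\rho$ increases to a bounded function, and (24) follows by dominated convergence.

*Step 3: the case $d=1$ and $v=0$.* Here $1-\hat\eta\sim2\bar\tau\sqrt\Sigma\,|\theta|$, and $\hat\eta<1$ elsewhere on $[-\pi,\pi]\setminus\{0\}$. Fourier inversion gives
$$\bar G_\rho(0,0)\sim\frac{1}{2\pi\bar\tau\sqrt\Sigma}\log\frac1{1-\rho}.\tag{25}$$
By Lemma 3, the ratio $\bar G_\rho(0,z)/\bar G_\rho(0,0)\le1$ tends to $1$ for each $z$.

For $\rho\ge1/2$, the functions $(e^{i\theta}-1)/(1-\rho\hat\eta)$ are uniformly bounded and form a relatively compact set in $L^1$. The Riemann–Lebesgue lemma gives $\nabla\bar G_\rho(x,y)\to0$ as $|x-y|\to\infty$, uniformly in such $\rho$.

Let $m_\rho(y)=(1-\rho)\sum_zG_\rho(z,y)$. By (20),
$$m_\rho(y)=1+\rho\sum_z(BG_\rho)(z,y)=1+\rho\sum_zm_\rho(z)(B\bar G_\rho)(z,y).$$
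The first expression is bounded in $y$ for fixed $\rho$. It is also bounded in $\rho$ for fixed $y$, because (21) and Lemma 3 bound $\|\nabla G_\rho(\cdot,y)\|_\infty$. In the second expression, the terms outside a large finite set of $z$ contribute at most $\frac12\|m_\rho\|_\infty$. Hence $m_\rho$ is uniformly bounded. The second expression then shows that $m_\rho(y)\to1$ as $|y|\to\infty$, uniformly in $\rho\ge1/2$.

Let $m$ be a pointwise limit along a sequence $\rho\uparrow1$. It tends to $1$ at infinity, and $m\ge mQ$ by Fatou's lemma. So $m>0$ by irreducibility. From (20) and dominated convergence,
$$G_\rho(0,0)=\bar G_\rho(0,0)\big(m_\rho(0)+o(1)\big),$$
so $Q$ is recurrent. An irreducible recurrent chain has only one excessive measure up to a factor, and that measure is invariant. The limit at infinity fixes the factor. Hence $m_\rho\to m$ as $\rho\uparrow1$, and
$$\sum_z\chi_\rho(z)=\sum_ym_\rho(y)\chi(y)\longrightarrow\sum_ym(y)\chi(y).$$

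The expected sum of $\chi$ over an excursion from $y$ is $\sum_zm(z)\chi(z)/m(y)<\infty$. So the expected sum of $\chi$ from any $x$ until the chain hits $y$ is finite. It bounds $u_\rho(x)-u_\rho(y)$ from above. Thus $\nabla u_\rho$ is locally bounded uniformly in $\rho$, and Lemma 3 completes the proof of (24).

It follows that $u_\rho(0)=\bar G_\rho(0,0)(\gamma\bar\tau+o(1))$ and $\sup_zu_\rho(z)\le C\bar G_\rho(0,0)$. By (25) and Karamata's Tauberian theorem,
$$\sum_{j<k}Q^j\chi(0)\sim\frac{\gamma\log k}{2\pi\sqrt\Sigma},\qquad\sup_z\sum_{j<k}Q^j\chi(z)=O(\log k).\tag{26}$$

*Step 4: the scaling limit.* In both cases, take $\rho=e^{-\lambda\bar\tau/n}$ with $\lambda>0$. By (23), (24) and Proposition 1, the Fourier transforms satisfy
$$\frac1n\,\hat u_\rho(\theta/\ell)=\frac{\hat\chi_\rho(\theta/\ell)}{n\big(1-\rho\hat\eta(\theta/\ell)\big)}\longrightarrow\frac{\gamma}{\lambda+2\operatorname{Re}\Psi(\theta)}.$$
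The limit is the Fourier–Laplace transform of $\gamma\,ds\,\mathbb P(Z_s-Z_s'\in dz)$. The continuity theorem gives
$$\frac1n\sum_{j<nt/\bar\tau}\sum_zF(z/\ell)\,Q^j\chi(z)\longrightarrow\gamma\int_0^t\mathbb EF(Z_s-Z_s')\,ds.\tag{27}$$

It remains to pass from blocks to time. The sum $\sum_{j<k}Q^j\chi(z)$ is the expected collision time before the end $\tau_k$ of the $k$-th block. For $\delta>0$, the event $\{|\tau_k-k\bar\tau|>\delta k\}$ does not depend on $z$. By Lemma 2, its probability decays faster than any power of $k$.

By (13), the collision time summed over all $z$, up to time $\tau_k$ or up to a time of order $k$, has a second moment that is polynomial in $k$. The exceptional event therefore contributes $o(1)$. We may assume $F\ge0$. Comparing time $nt$ with $\tau_k$ for $k=\lfloor(1\pm\delta)nt/\bar\tau\rfloor$, and letting $\delta\to0$, turns (27) into (14). The same comparison turns (26) into the stated logarithmic estimates. Finally, $\gamma\ge1$ follows from (14) with $F=1$, since $\gamma_r\ge1$. ∎
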